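# How Many States Does a Confounder Need? A Dichotomy for Semi-Markovian Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical causal models replace each unobserved confounder by a finite variable. The known bounds on its cardinality are exponential in the size of its c-component, and we determine when this dependence is necessary. We consider diagrams with one confounder per bidirected edge, arbitrary acyclic directed edges and $d$-valued observed variables. We ask how many states one confounder needs, in the worst case, to reproduce all interventional distributions when the other exogenous variables are unrestricted.

Let $n$ count the variables in its c-component together with their parents. The answer is $d^n$, up to polylogarithmic factors, unless the confounder meets a graphical condition that we call *shielding*. On a bidirected cycle, $(d-1)^n$ states are needed even to match the probabilities within a constant factor. A shielded confounder cuts off a tree and obeys a bound that depends only on that tree and its parents. We find its exact order when the tree is a single node or a directed edge joins the confounded pair. In the remaining shielded case we give bounds, and show that the exponent can be exponential in the size of the tree.

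## 1 Introduction

A physician who compares treatment regimes rarely measures everything that affects both treatment and recovery. An algorithm that learns from such experiments must still represent the unmeasured factors. The usual device is a canonical structural causal model (SCM), in which each of them has finitely many states. The number of states fixes the size of the optimization problems used to bound causal effects, and of the posteriors used for exploration.

Zhang and Bareinboim [13, Thm. 2] give such a representation for any collection of experiments, and build their Thompson sampling algorithm for mixed policy scopes on it. When all interventions are included, it assigns a confounder $\Theta(d^n)$ states. A factor that touches only two variables thus pays for every variable linked to them by a chain of confounding, however remote. Similar bounds for observational data were expected to be improvable [7, 11].

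We show that this cost is necessary outside one explicit graphical configuration. Our contributions are as follows.

1. Every confounder on a bidirected cycle needs $\Theta(d^n)$ states, whatever the directed edges (Thm. 1).
2. We identify the shielded confounders, whose cardinality is bounded independently of the rest of the diagram (Thm. 2).
3. Every confounder that is not shielded needs $\tilde\Theta(d^n)$ states (Thm. 3).

Proofs are in Appendix A, and related work is in Appendix B.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ consists of a directed acyclic graph and a simple graph of bidirected edges on the same nodes. Each bidirected edge is one *confounder*. In an SCM, each node is a function of its parents, its confounders and private noise. All exogenous variables are independent, and all nodes have $d$ values.

We write $\mathrm{pa}(V)$ for the parents of $V$, and $\mathrm{Pa}(\mathbf S)$ for $\mathbf S$ together with its parents. The set $\mathbf S$ *sees* the variables in $\mathrm{Pa}(\mathbf S)$. Neighbors, paths, cycles and trees refer to bidirected edges. Parents, children and ancestors refer to directed edges.

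A *query* $v$ assigns a value to each node. A node $V$ *accepts* $v$ if it outputs $v_V$ when its parents are set according to $v$. The c-factor of $\mathbf S$ is
$$Q[\mathbf S](v)=P(\text{every node of }\mathbf S\text{ accepts }v).$$
Two SCMs have the same interventional distributions exactly when they have the same c-factors [12]. We then call each a *replica* of the other.

**Definition 1.** For a confounder $U$, let $\kappa_U(d)$ be the least $k$ such that every SCM on $\mathcal G$ has a replica on $\mathcal G$ in which $U$ has at most $k$ states.

The other exogenous variables are unrestricted, so our lower bounds also apply to the canonical models of [13]. Throughout, $U$ joins $B$ and $C$, its c-component is $\mathbf D$, and
$$\mathbf N=\mathrm{Pa}(\mathbf D),\qquad n=|\mathbf N|.$$
Asymptotic notation refers to a fixed diagram and $d\to\infty$. A tilde hides powers of $\log d$.

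## 2 Confounders on Cycles

**Theorem 1.** If $U$ lies on a cycle, then $\kappa_U(d)\ge(d-1)^n$ for all $d\ge2$. Moreover, for every $\rho\ge1$ there is an SCM whose c-factors cannot all be matched within a factor $\rho$ if $U$ has fewer than $(d-1)^n$ states.

For instance, a single confounder in a ring of $n$ ternary variables can require $2^n$ states. The proof forces the probabilities of its states to have $(d-1)^n$ different orders of magnitude.

## 3 Shielded Confounders

Suppose that $U$ is a bridge. Deleting it splits $\mathbf D$ into two *sides*, $\mathbf S_B\ni B$ and $\mathbf S_C\ni C$.

**Definition 2.** The side $\mathbf S_B$ is *nested* if it is a tree and, rooted at $B$, it satisfies $\mathrm{Pa}(A)\subseteq\mathrm{Pa}(V)$ whenever $A$ lies directly below $V$. The confounder $U$ is *shielded at $B$* if it is a bridge, $\mathbf S_B$ is nested, and $\mathrm{pa}(B)\subseteq\mathrm{pa}(C)$. It is *shielded* if it is shielded at either end.

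On a nested side, define $s(V)=\prod_A2^{s(A)}$, where $A$ ranges over the nodes directly below $V$. Thus $s=1$ at a leaf.

**Theorem 2.** If $U$ is shielded at $B$, then
$$\Omega\big(d^{|\mathrm{pa}(B)|+1}\big)\le\kappa_U(d)\le O\big(d^{|\mathrm{pa}(B)|+s(B)}\big).$$
If moreover $\mathbf S_B=\{B\}$ or $B\to C$, then $\kappa_U(d)=\Theta(d^{|\mathrm{pa}(B)|+1})$.

The upper bound is also attained by arbitrarily large trees.

**Proposition 1.** Let $A_1,\dots,A_j$ be parentless nodes, each confounded with $B$ and each a parent of $B$ and $C$. Let $C$ have at least $2^j$ further parents, and let $U$ be the only other edge. Then $\kappa_U(d)=\Theta(d^{\,j+2^j})$.

## 4 The Dichotomy

**Theorem 3.** In any causal diagram, a confounder $U$ that is not shielded satisfies
$$d^n/(\log d)^{O(1)}\le\kappa_U(d)\le O(d^n).$$

Shielding can be checked in polynomial time. The fourth and fifth examples below show that reversing one arrow can change the answer.

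| Diagram | $n$ | States for $B\leftrightarrow C$ |
|---|---|---|
| Bow: $B\to C$ | 2 | $\Theta(d)$ |
| Front door: $B\to Z\to C$ | 3 | $\Theta(d)$ |
| Instrument: $Z\to B\to C$ | 3 | $\tilde\Theta(d^3)$ |
| $A\leftrightarrow B$, $A\to B$, $A\to C$, $B\to C$ | 3 | $\Theta(d^2)$ |
| $A\leftrightarrow B$, $B\to A$, $A\to C$, $B\to C$ | 3 | $\tilde\Theta(d^3)$ |
| Bidirected triangle, any arrows among its nodes | 3 | $\Theta(d^3)$ |

Thms. 2 and 3 give the exponent of every confounder, except one that is shielded by a tree with several nodes and has no arrow between its ends. Such a tree contains a bow. The classification is therefore complete for bow-free diagrams, which include all ancestral graphs.

## 5 Conclusion

For the collection of all interventions, the cardinalities in [13] are optimal up to polylogarithmic factors at every unshielded pairwise confounder. At a shielded one, a local bound holds. We have not determined the exponent in the last shielded case, or whether the logarithmic factors for bridges can be removed.

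## A Proofs

The c-factors of subsets of $\mathbf D$ have at most $2^{|\mathbf D|}d^n$ entries, and they are linear in the law of any one confounder. By Carathéodory's theorem, that confounder can be reduced to $O(d^n)$ states without changing anything else [11, 13]. This gives the upper bound in Thm. 3. It also lets us assume that every confounder of a replica has $O(d^n)$ states, all of positive probability.

Each lower bound constructs a *reference model* and examines its replicas. A quantity is *preserved* if it has its reference value in every replica. Unless told otherwise, a node outputs a special value $\bot$.

### A.1 Cycles

**Proof of Theorem 1.** Let $\Sigma_1,\dots,\Sigma_r$ be the components of $\mathbf D\setminus\{B,C\}$ adjacent to both $B$ and $C$, and let $\Sigma$ be their union. Since $U$ lies on a cycle, $r\ge1$. Let $\mathbf S_1$ consist of $B$ and the components adjacent only to $B$, and define $\mathbf S_2$ likewise for $C$. Choose confounders $X_i$ joining $B$ to $\Sigma_i$ and $Y_i$ joining $C$ to $\Sigma_i$.

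Put $m=d-1$. Reading $\mu\in[m]^{\mathbf N}$ in base $m$ gives an injective integer function $\ell(\mu)$. Assign each digit to a block that sees it. This splits
$$\ell=\ell_1+\ell_2+\lambda,\qquad \lambda=\textstyle\sum_i\lambda_i,$$
where $\ell_1$, $\ell_2$ and $\lambda_i$ depend only on variables seen by $\mathbf S_1$, $\mathbf S_2$ and $\Sigma_i$, respectively.

Every confounder in $\mathbf D$ carries some $\mu$, or $\bot$. A node $V$ outputs $\mu_V$ if all its confounders carry the same $\mu$ and this $\mu$ agrees with its parents. For a large constant $t$ and a small $\delta$, the probability of $\mu$ is $\delta^{t+e(\mu)}$, where $e$ is as follows.

| $U$ | $X_1$ | $Y_1$ | $X_i,Y_i$ for $i>1$ |
|---|---|---|---|
| $\ell$ | $\ell_1-\ell_2-\lambda_1$ | $\ell_2-\ell_1-\lambda_1$ | $-\lambda_i$ |

The remaining confounders are uniform on $[m]^{\mathbf N}$.

A connected set accepts $v\in[m]^{\mathbf N}$ exactly when all confounders touching it carry one $\mu$ that agrees with $v$ on the variables it sees. Hence, up to factors independent of $\delta$, and with exponents evaluated at $v$,
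$$Q[\mathbf S_a]\asymp\delta^{(r+1)t+2\ell_a},\qquad Q[\Sigma]\asymp\delta^{2rt-2\lambda},\qquad Q[\mathbf D]\asymp\delta^{(2r+1)t+\ell-2\lambda}.\tag{1}$$

Consider a model that matches the c-factors within a factor $\rho$, so that it satisfies Eq. (1). Suppose $U$ has $k<m^n$ states. For each $v$, some state $u$ satisfies
$$P(u)\,P(\mathbf D\text{ accepts}\mid u)\ge Q[\mathbf D]/k.$$
The set $\Sigma$ does not touch $U$, so the conditional probability is at most $Q[\Sigma]$. The sets $\mathbf S_1$ and $\mathbf S_2$ share only $U$, so it is also at most
$$P(\mathbf S_1\text{ accepts}\mid u)\,P(\mathbf S_2\text{ accepts}\mid u)\le Q[\mathbf S_1]Q[\mathbf S_2]/P(u)^2.$$
Therefore
$$\frac{Q[\mathbf D]}{k\,Q[\Sigma]}\le P(u)\le\frac{k\,Q[\mathbf S_1]Q[\mathbf S_2]}{Q[\mathbf D]}.\tag{2}$$
By Eq. (1), both ends have order $\delta^{t+\ell(v)}$. For small $\delta$, these $m^n$ intervals are disjoint, which contradicts $k<m^n$. ∎

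### A.2 Shielded Confounders

The remaining lower bounds use two facts. Call a function *sharp* if it takes only the values 0 and 1.

- **Agreement.** If $f,g$ take values in $[0,1]$ and $Ef=Eg=E[fg]$, then $f=g$ and this function is sharp.
- **Counting.** Suppose $M$ rationally independent numbers lie in the rational span of the probabilities $P(u)$. Then $U$ has at least $M$ states. The mean of any sharp function of $U$ lies in this span.

In each reference model, some states of $U$ are *labels* $\mu$, with rationally independent probabilities $p(\mu)$. These may be as small as we wish. It suffices to place every $p(\mu)$ in the span.

**Proof of Theorem 2.** We modify a given model from the leaves of $\mathbf S_B$ upward. We maintain the following property at each node $V$. For each value of $\mathrm{pa}(V)$, the confounders directly below $V$ are summarized by a *type* with at most $s(V)$ values, and $V$ is a deterministic function of its type and the confounder above it.

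Suppose this holds at each $A$ directly below $V$. For a given query, the confounder above $A$ determines the set of types at which $A$ accepts. This set has at most $2^{s(A)}$ values. It determines all conditional acceptance probabilities in the subtree of $A$. By nesting, $V$ can compute it.

Let the type of $V$ be the tuple of these sets. Averaging the conditional law of $V$ over the lower confounders, given the type, changes no c-factor. Moving the noise of $V$ into the confounder above it then gives the property.

At the root, $U$ determines a map from types to outputs for each value of $\mathrm{pa}(B)$. There are at most $d^{s(B)}$ such maps. Since $C$ sees $\mathrm{pa}(B)$, we may average its conditional law over $U$ given this map. The c-factors then depend on the law of $U$ through at most $d^{|\mathrm{pa}(B)|+s(B)}$ probabilities, and Carathéodory's theorem applies. If $B\to C$, use instead the set of types at which $B$ accepts. This leaves $2^{s(B)}d^{|\mathrm{pa}(B)|+1}$ probabilities.

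For the lower bound, take labels in $[d-1]^{\mathrm{Pa}(B)}$. Let $B$ output $\mu_B$ when $\mu$ agrees with its parents. If $B\to C$, let $C$ report whether $B$ accepts. Otherwise let $C$ output the same value as $B$. By agreement, $P(B\text{ accepts }\mu\mid U)$ is sharp in every replica, and its mean is $p(\mu)$. ∎

**Proof of Proposition 1.** Here $s(B)=2^j$, which gives the upper bound. For the lower bound, take labels $(z,x)$ with $z\in[d-1]^j$ and one entry $x_\sigma\in[d-1]$ for each $\sigma\subseteq[j]$.

Each $A_i$ outputs its uniformly distributed confounder, so $B$ knows the set $\sigma$ of leaves that accept. It outputs $x_\sigma$ if its parents equal $z$. The node $C$ outputs 1 if its first $j+2^j$ parents equal $(z,x)$.

In a replica, let $h_{z,x}(u)$ be the probability that $C$ outputs 1 at these parent values. Where $h_{z,x}>0$, the node $B$ outputs $x_\sigma$ surely given the pattern $\sigma$. For fixed $z$, the supports of the $h_{z,x}$ are therefore disjoint. They lie in the set where $B$ surely avoids $\bot$ given $\sigma=\emptyset$. That set has probability at most $\sum_xp(z,x)=\sum_xEh_{z,x}$. So every $h_{z,x}$ is sharp. ∎

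### A.3 Lemmas for Bridges

From now on $U$ is a bridge, $m$ is a power of two, and the labels are $[m]^{\mathbf N}$. Values in $[m]$ are *ordinary*. Variables receive further values, called *marks*, as needed. Each variable will have $\tilde O(m)$ values in all, so forcing $m^n$ states proves the bound in Thm. 3.

Write $\mathbf N_B=\mathrm{Pa}(\mathbf S_B)$ and $\mathbf N_C=\mathrm{Pa}(\mathbf S_C)$. The variables private to each side are $\mathbf J_B=\mathbf N\setminus\mathbf N_C$ and $\mathbf J_C=\mathbf N\setminus\mathbf N_B$.

A *probe* consists of a connected set $\mathbf S$, a root $R\in\mathbf S$, and a confounder $W$ joining $R$ to a node outside $\mathbf S$. For a query $v$, put
$$\theta(w)=P(R\text{ accepts}\mid\mathbf S\setminus\{R\}\text{ accepts},\,W=w).$$
If $R$ has no child in $\mathbf S$, we also allow sums over several values of $R$. The probe *asks* a set $\Theta$ if $\theta=1_\Theta$ in the reference model. In a replica, $\theta$ is some function into $[0,1]$, called a *question* for $\Theta$.

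Suppose $\mathbf S'$ is disjoint from $\mathbf S$ and shares only $W$ with it. Then
$$E\theta\quad\text{and}\quad E\big[\theta\,P(\mathbf S'\text{ accepts }v\mid W)\big]\quad\text{are preserved},\tag{3}$$
since both are ratios of c-factors. We use this for sums only when $\mathbf S'$ does not see $R$.

**Lemma 1.** (a) A probe can be made to ask any family $(\Theta_v)$ indexed by queries on $\mathrm{Pa}(\mathbf S)$, provided that $R$ has a child in $\mathbf S$, or that queries differing only at $R$ have disjoint sets.

(b) Let $\emptyset\ne\mathbf J\subseteq\mathrm{Pa}(\mathbf S)$. For each assignment to the other variables, choose an ordered partition of the states of $W$ into $\tilde O(m^{|\mathbf J|})$ cells. Also choose $\tilde O(m)$ further sets, which must be unions of cells if $\mathbf J=\{R\}$. By varying $\mathbf J$, the probe can ask any of the cells, the upper unions of cells and the further sets.

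There is one restriction. Call $R$ *constrained* if $R\notin\mathbf J$ and $R$ has no child in $\mathbf S$. In that case, sets asked at different ordinary values of $R$ must be disjoint, while $\tilde O(1)$ marks of $R$ are unrestricted.

(c) Let $R$ be constrained and let $\omega(W)\in[m]$. At the value $a$ of $R$, the probe can ask the *slice* $\{\omega=a\}$ of any cell. The questions for the slices sum to the difference of questions for the two upper unions that bound the cell.

*Proof.* (a) Put a uniformly random query on each edge of a spanning tree of $\mathbf S$. A node other than $R$ outputs the value in that query if its tree edges agree with each other and with its parents. Given that these nodes accept $v$, the root can read off all of $v$, except for $v_R$ when it has no child in $\mathbf S$. It outputs $v_R$ if $W\in\Theta_v$. The hypothesis makes this rule well defined.

(b) If $R$ has a child in $\mathbf S$, or $R\notin\mathbf J$, enumerate the sets by values of $\mathbf J$. Use a separate copy of the enumeration for each mark of a constrained root. Otherwise, group consecutive cells into runs of length $\tilde O(m)$, named by $\mathbf J\setminus\{R\}$. The root outputs "above", "below", or the position of $W$ in the run. If $\mathbf J\neq\{R\}$, the further sets get their own values of $\mathbf J\setminus\{R\}$.

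(c) The root outputs "above", "below", or $\omega$ within the named cell. ∎

Given $\mathbf Z\subseteq\mathbf N$ and an ordinary value $z$, let $\Gamma$ be the set of labels that agree with $z$. *Test 0* is $\Gamma$. For $k\ge1$, *test $k$* is the set of labels in $\Gamma$ whose $k$-th binary digit is 1. Let $\beta_k$ be the indicator of test $k$.

**Lemma 2.** Let $\mathbf Z\subseteq\mathbf I\subseteq\mathbf N$. Let $g_k$ and $h_v$ be functions of $U$ into $[0,1]$, where $v\in[m]^{\mathbf I}$ agrees with $z$. Suppose that $h_v>0$ implies $g_k=\beta_k(v)$, for $k=0$ and for all digits of $\mathbf I$. If $\sum_vEh_v=Eg_0$, then every $h_v$ is sharp.

*Proof.* The supports of the $h_v$ are disjoint subsets of $\{g_0=1\}$. ∎

**Lemma 3.** Let $W$ join $H$ and $T$, where $T$ is not a parent of $H$. Fix values for the parents of $T$, and partition the states of $W$ into cells. Suppose the reference model has two properties.

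1. Each cell has a name, which $T$ outputs only on that cell. Given acceptance by some nodes not touching $W$, it does so surely on the cell.
2. For any two cells, some compatible query is accepted by $H$ surely on one and never on the other.

Then, in a replica, the sets on which $T$ can output each name partition the states of $W$ and have the reference probabilities. Any compatible query that $H$ accepts surely, or never, on a cell keeps this property.

*Proof.* The nodes $H$ and $T$ are independent given $W$, so the last claim follows from preserved zero probabilities. By (2), the sets are disjoint. By (1), each has at least its reference probability, and these probabilities sum to 1. ∎

A replica may use different functions for the same set at different queries. The next two lemmas rule this out.

**Lemma 4.** Suppose that, in the reference model and in a replica, functions of $W$ satisfy
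$$\varphi=c+\sum_k\alpha_kf_k,\qquad0\le f_k\le1.$$
Here $\alpha_k=\alpha4^{-k}$ for $k\le K$, and the remaining weights are positive with sum at most $\alpha_K/3$. Suppose $f_1,\dots,f_K$ are sharp in both models, and call the integer with these binary digits the *level*.

Assume that each $Ef_k$ is preserved. For every $k$ and every $t\ge1$, assume there is a question $\theta_k$ for $\{\text{level}\ge t\}$ with $E\theta_k$, $E[\theta_k\varphi]$ and $E[\theta_kf_k]$ preserved.

Then the level has its reference law. Moreover, any question $\theta$ for $\{\text{level}\ge t\}$ with $E\theta$ and $E[\theta\varphi]$ preserved is the indicator of that set in the replica.

*Proof.* The law of $f_1$ is preserved. Suppose the law of $(f_1,\dots,f_r)$ is preserved. In the replica, let $\Theta$ be an upper set of levels determined by these digits. Then $P(\Theta)=E\theta_k$. Put $e_k=\frac12E|1_\Theta-\theta_k|$ and $e=\max_ke_k$.

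Since $\sum_{l>r}\alpha_l\le\alpha_r/3$, values of $\varphi$ on $\Theta$ exceed those off $\Theta$ by at least $2\alpha_r/3$. Also, $E[\theta_k\varphi]=cP(\Theta)+\sum_l\alpha_lE[\theta_lf_l]$, because this holds in the reference model. Hence
$$\tfrac23\alpha_re_k\le E[(1_\Theta-\theta_k)\varphi]=\sum_l\alpha_lE[(1_\Theta-\theta_l)f_l]\le\tfrac13\alpha_re.$$
The last step uses the induction hypothesis to discard the terms with $l\le r$.

Thus $e=0$. If $r<K$, it follows that $E[1_\Theta f_{r+1}]$ is preserved for every such $\Theta$, and so is the law of the first $r+1$ digits. At $r=K$ it follows that $E[1_\Theta\varphi]$ is preserved. The left inequality, applied to $\theta$, gives the last claim. ∎

Write $\Lambda_\varphi(t)=E(\varphi-t)_+$ for $t\ge0$, and $\Lambda^*_\varphi$ for its reference value. This convex function determines the law of $\varphi$.

**Lemma 5.** Let $V$ have confounders $W$ and $X$. In the reference model, let their states have levels in $\{0,\dots,L\}$, with every positive level occurring. Suppose $V$ accepts exactly when the two levels sum to more than $L$. Put $\varphi=P(V\text{ accepts}\mid W)$.

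(a) If a probe sharing only $X$ with $V$ asks the upper sets of levels of $X$, then $\Lambda_\varphi\le\Lambda^*_\varphi$.

(b) Let $V'$ be the other end of $X$, and put $\psi=P(V'\text{ accepts}\mid X)$. In the reference model, let $\psi$ be a strictly increasing function of the level that vanishes at level 0. Suppose $\Lambda_\psi\le\Lambda^*_\psi$, and a probe sharing only $W$ with $V$ asks the upper sets of levels of $W$. Then $\varphi$ has its reference law.

*Proof.* Let $t_j$ be the reference probability of the top $j$ levels of $X$. The function $\Lambda^*_\varphi$ is linear between the points $0,t_1,\dots,t_L$ and vanishes beyond them. Also $\Lambda_\varphi(0)=E\varphi$ is preserved. By convexity, $\Lambda_\varphi\le\Lambda^*_\varphi$ holds everywhere once it holds at each $t_j$.

(a) Let $\theta_j$ be the question for the top $j$ levels. Then
$$E[\theta_j\,1\{V\text{ accepts}\}]\le E\min(\varphi,t_j)=E\varphi-\Lambda_\varphi(t_j),$$
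with equality in the reference model.

(b) The question for $\{\varphi>t\}$ gives $\Lambda_\varphi(t)\ge E[\theta(\varphi-t)]=\Lambda^*_\varphi(t)$. Let $s_1>\dots>s_L>s_{L+1}=0$ be the reference values of $\psi$. Any $a(X)\in[0,1]$ with mean $t$ satisfies
$$E[a\psi]\le\min_{s\ge0}\big(st+\Lambda^*_\psi(s)\big)=\sum_j(s_j-s_{j+1})\min(t,t_j).$$
Applying this given $W$ yields
$$Q[\{V,V'\}]\le\sum_j(s_j-s_{j+1})\big(E\varphi-\Lambda_\varphi(t_j)\big).$$
Equality holds in the reference model. So $\Lambda_\varphi(t_j)=\Lambda^*_\varphi(t_j)$ for all $j$, and the two functions coincide. ∎

We can now settle the simplest bridges.

**Proposition 2.** If $\mathbf J_B\not\subseteq\{B\}$ and $\mathbf J_C\not\subseteq\{C\}$, then some reference model forces $m^n$ states.

*Proof.* Take $\mathbf Z=\mathbf N_B\cap\mathbf N_C$. At an ordinary query $v$, each side asks for the labels that agree with $v$ on the variables it sees. Each side also asks the tests, using marks of a private variable other than its root. Lemma 1(a) permits this.

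By agreement, the two questions for test $k$ are the same function $g_k$. Let $h_v$ be the product of the two questions at $v$. By Eq. (3), each factor can be compared with the tests of the other side. So Lemma 2 applies, and $h_v$ is sharp with mean $p(v)$. ∎

### A.4 Bridges with Contained Parents

**Proposition 3.** Suppose $U$ is not shielded, $\mathbf J_B\subseteq\{B\}$ and $\mathrm{pa}(B)\subseteq\mathrm{pa}(C)$. Then some reference model forces $m^n$ states.

*Proof.* Note that $C$ is not an ancestor of $B$. We first treat two special cases, both with $\mathbf Z=\mathrm{pa}(B)$.

**Case 1: $\mathbf J_B=\{B\}$ and $\mathbf N_B\ne\mathrm{Pa}(B)$.** Choose $T\in\mathbf N_B\setminus\mathrm{Pa}(B)$ other than $C$. This is possible, since if $C$ lies in this set, so does one of its children. Both sides see $T$.

The side $\mathbf S_C$ asks its ordinary questions as in Prop. 2. It asks test $k$, with question $g_k$, when $T$ has mark $k$. The node $B$ reads $T$ as in Lemma 1(a). On reading mark $k$ it outputs $(k,\beta_k(U))$. On reading an ordinary value it outputs $\mu_B$ if $\mu\in\Gamma$. These outputs are true statements about $U$, whether or not the rest of $\mathbf S_B$ accepts.

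In a replica, let $X_{k,\beta}$ be the set of states at which $B$ can output $(k,\beta)$. Comparing $\mathbf S_C$ with $B$ alone gives $g_k=\beta$ on this set. Conditioning on the rest of $\mathbf S_B$ shows that it has at least its reference probability. Hence $X_{k,0}$ and $X_{k,1}$ partition the states.

An ordinary question of $\mathbf S_C$ vanishes on each $X_{k,\beta}$ that contradicts it. Likewise, $B$ outputs an ordinary value only where the $g_k$ confirm it. Lemma 2 now applies to the products of the two sides' questions, as in Prop. 2.

**Case 2: $\mathbf J_B=\{B\}$ and $\mathbf N=\mathrm{Pa}(B)\cup\{C\}$.** Then $\mathrm{pa}(B)=\mathrm{pa}(C)$. Since $U$ is not shielded, each end has another neighbor, which is also its parent. Let that neighbor output their shared confounder, uniform on $[m]$, so that the end knows whether it accepts.

On $\Gamma$, each end outputs $\mu_B$ if its neighbor accepts and $\mu_C$ otherwise. Condition on both neighbors accepting, and then on both rejecting. Agreement shows that the two outputs are functions of $U$. Conditioning on exactly one neighbor accepting shows that their joint law is given by $p$.

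**Case 3: all other diagrams.** If $\mathbf J_B=\{B\}$, then now $\mathbf N_B=\mathrm{Pa}(B)$, so $B$ has no child in $\mathbf D$. In that event, on a label $B$ outputs $\mu_B$ together with a bit, and "$B$ accepts" in Steps 1–3 means that the bit is 1.

Take a breadth-first tree of $\mathbf S_B$ from $B$. Since the side is not nested, there is a tree path $B=A_0,\dots,A_r$ along which the sets $\mathrm{Pa}(A_i)$ decrease, and a neighbor $H$ of $A_r$, such that one of the following holds.

- (a) $H$ lies directly below $A_r$, and $\mathrm{Pa}(H)\not\subseteq\mathrm{Pa}(A_r)$.
- (b) The sets $\mathrm{Pa}$ decrease along all tree edges, and $A_r\leftrightarrow H$ is not a tree edge.

Keep only the nodes of $\mathbf S_B$ on the tree paths to $A_r$ and $H$, and redefine $\mathbf N_B$ accordingly. This does not change $\mathbf N$. Put $\mathbf J=\mathbf N\setminus\mathbf N_B$ and $L=m^{|\mathbf J|}$. The set $\mathbf J$ is nonempty: it contains $C$ if $\mathbf J_B=\{B\}$, and otherwise it contains a topologically last node of $\mathbf D$.

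Let $W_0=U$, and let $W_i$ be the confounder above $A_i$. Let $X$ join $A_r$ and $H$. In case (b), let $W_H$ be the confounder above $H$.

*Step 1: levels.* Give each $W_i$ with $i\ge1$, and $W_H$, states $(a,j)\in[m]\times[L]$. Fix an ordinary query on $\mathrm{Pa}(B)$. The state $(a,j)$ has level $j$ if $a$ is the queried value of the node below. A label that agrees with the query on $\mathrm{Pa}(B)\cap\mathbf N_C$ has as its level the rank of $\mu_{\mathbf J}$. All other states have level 0.

For $i<r$, the node $A_i$ accepts when the levels of $W_i$ and $W_{i+1}$ sum to more than $L$. This is a valid mechanism, because $W_i$ specifies the value to output and $A_i$ sees $A_{i+1}$. In case (b), $X$ is a uniform level in $[L]$, and $A_r$ and $H$ follow the same rule with $X$ as their second confounder.

In case (a), $X$ has states $k\in[K]$ of probability $\alpha4^{-k}$, where $K=1+\log_2L$. The node $A_r$ accepts when $X=k$ and the $k$-th digit of the level of $W_r$ is 1. The node $H$ detects the state $k$ in one of two ways.

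- If $H$ is not a parent of $A_r$, it outputs mark $k$.
- Otherwise $H$ has a parent outside $\mathrm{Pa}(A_r)$, and it accepts on state $k$ when that parent has mark $k$. Here we use one copy of these states for each ordinary value of $H$, and only the queried copy counts. We also add a state to $W_r$ in which $A_r$ names the state $k$ of $X$, or reports that there is none.

*Step 2: probes.* We need to ask $\tilde O(L)$ sets of states of the lower confounders: the upper sets of levels, the digit sets and the added state. For each such set, give $U$ and every tree edge one extra *message* state.

A node that finds a message on the edge above it checks the next edge toward the target. It outputs the mark $*$ if that edge carries the same message or, when that edge is the target, if it lies in the named set. By Lemma 1(b), $\mathbf S_C$ can ask each message as a cell of $U$, along with the corresponding sets for $U$ itself. If $C$ is constrained, we query it at a mark.

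Querying the intermediate nodes at $*$ now gives a probe for each $W_i$ and for $W_H$. These nodes are descendants of the node being examined, so its query is unaffected. Breadth-first paths have no chords, so Eq. (3) applies.

*Step 3: the levels are preserved.* Put $\varphi_i=P(A_i\text{ accepts}\mid W_i)$. In case (a), the $K$ detection events of $H$ are disjoint in a replica. Either they are different outputs, or Lemma 3 applies. Put
$$f_k=P(A_r\text{ accepts}\mid H\text{ detects }k,\ W_r).$$
Then $\varphi_r\ge\sum_k\alpha4^{-k}f_k$, with equality because the means agree. Each $f_k$ is sharp, by agreement with the question for digit $k$. By Lemma 4, $\varphi_r$ has its reference law.

In case (b), the same conclusion follows from Lemma 5(a) at $H$ and Lemma 5(b) at $A_r$.

Applying Lemma 5(b) along the path shows that $\varphi_0$ has its reference law. Thus $U$ has level sets of the reference probabilities. Every question for an upper set is its indicator, since only that function maximizes $E[\theta\varphi_0]$ at the given mean.

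*Step 4: the remaining variables.* If $\mathbf J_B=\emptyset$ and $\mathbf N_B=\mathrm{Pa}(B)$, the level sets have probabilities $p(\mu)$, and we are done.

If $\mathbf J_B=\{B\}$, then $\mathbf J\ne\{C\}$, because Case 2 is excluded. So $\mathbf S_C$ can also ask the sets $\{\mu_B=b\}$. By agreement, the first output of $B$ is a function of $U$. Its joint law with the level is preserved, and is given by $p$.

Finally, suppose $\mathbf J_B=\emptyset$ and $\mathbf N_B\ne\mathrm{Pa}(B)$. This occurs only in case (a). With probability $\varepsilon$, let each edge from $B$ to $H$ instead carry a random query, relayed as in Lemma 1(a). On receiving an ordinary query $v$, the node $B$ accepts the labels that agree with $v$ on $\mathbf N_B$.

At an ordinary query, $H$ accepts only by the relay rule. Conditioning on the path therefore forces that rule at every node. Let $f_v$ be the resulting question of $\mathbf S_B$. Let $\mathbf S_C$ ask the same set, splitting each cell in two if $\mathbf J=\{C\}$. Then $f_v$ is sharp by agreement.

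Suppose that for every $\varepsilon$ there is a replica with fewer than $m^n$ states. Let $\varepsilon\to0$ along a subsequence on which all parameters and all $f_v$ converge. The limit is a replica of the model without the relay, so Step 3 applies to it. Pairing $f_v$ with the upper sets gives
$$p(v)=P(f_v=1,\ \text{level}=\text{rank of }v_{\mathbf J}).$$
If $C$ is constrained, use slices with $\omega=\mu_C$ instead. By Lemma 1(c), a slice is supported in its level set, so this equation holds with $\le$. Summing over $v_{\mathbf J}$ gives equality. Counting now yields a contradiction. ∎

### A.5 The Remaining Bridges

**Proposition 4.** Suppose $\mathbf J_B\subseteq\{B\}$ and $\mathrm{pa}(B)\not\subseteq\mathrm{pa}(C)$. Put $\mathbf J=\mathbf N\setminus\mathrm{Pa}(\{B,C\})$. If $\mathbf J\ne\emptyset$ or $\mathrm{pa}(C)\not\subseteq\mathrm{pa}(B)$, then some reference model forces $m^n$ states.

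*Proof.* We use only $B$ from its side. We first describe two games in which $C$ receives a *setting*, and then show how $\mathbf S_C$ supplies it.

**The test game.** This game is used when $B$ has a parent $T\notin\mathrm{Pa}(C)$. Take $\mathbf Z=\mathrm{Pa}(B)\cap\mathrm{Pa}(C)$.

At an ordinary query, $B$ accepts the labels that agree with it on $\mathrm{Pa}(B)$. A *marked query* gives marks to all of $\mathrm{pa}(B)\setminus\mathrm{Pa}(C)$. When $T$ has mark $k$, the node $B$ accepts test $k$.

At setting $j\in[m]^{\mathbf J}$, the node $C$ accepts the labels that agree with $j$ and with the query on $\mathrm{Pa}(C)$. At setting $k\ge1$, it accepts test $k$. An end that lies outside $\mathbf Z$ uses one fixed output value for the tests.

**The instrument game.** This game is used otherwise. Then $C\to B$, and $\mathbf Z=\mathrm{pa}(B)\setminus\{C\}$ is contained in $\mathrm{pa}(C)$. Put $\mathbf I=\mathbf N\setminus\mathrm{Pa}(B)$, which is nonempty.

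On $\Gamma$, the node $B$ responds to the value of $C$ as follows.

- To the ordinary value $\mu_C$, it answers $\mu_B$.
- To the mark $?k$ with $k\ge1$, it answers the $k$-th digit of $\mu_{\mathbf I}$.
- To $?0$ and to $\bot$, it answers "in".

On $\Gamma$, at setting $j\in[m]^{\mathbf I}$, the node $C$ outputs $\mu_C$ if $\mu_{\mathbf I}=j$. Otherwise it outputs $?k$, where $k$ is the first digit at which they differ. There are also *auxiliary* settings. At setting $b$, it outputs $\mu_C$ if $\mu_B=b$. At setting $(k,\beta)$, it outputs $?k$ if digit $k$ equals $\beta$. In both, it outputs $?0$ on the rest of $\Gamma$.

Let $f_{c,b}(u)$ be the probability that $B$ answers $b$ to $c$. Suppose a replica has the following two properties.

- **(F1)** There are functions $r_{c,j}(u)\ge0$ with $\sum_cr_{c,j}\le1$, and each $E[r_{c,j}f_{c,b}]$ is the reference probability of $(c,b)$ at setting $j$.
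- **(F2)** For ordinary answers and digit answers, the $f_{c,b}$ are sharp and supported in one set $\Gamma'$ of probability $P(\Gamma)$.

Then the digit answers define a map $\iota:\Gamma'\to[m]^{\mathbf I}$. The function $r_{?k,j}$ vanishes where $\iota$ and $j$ agree in digit $k$. Hence
$$P(\Gamma)-P(\Gamma,\mu_{\mathbf I}=j)=\sum_{k\ge1}E[r_{?k,j}1_{\Gamma'}]\le P(\Gamma)-P(\iota=j).$$
Summing over $j$ forces equality. So, for ordinary $c$, the function $r_{c,j}$ vanishes on $\Gamma'\cap\{\iota\ne j\}$. It follows that
$$p(z,j,c,b)=E[r_{c,j}f_{c,b}]\le P(\iota=j,\ f_{c,b}=1).$$
Summing over $j$ again forces equality, and counting applies.

**Direct settings.** Suppose $\mathbf J=\emptyset$, and keep only $B$ and $C$. If each has a parent that the other does not see, Prop. 2 applies to this pair. Otherwise, exchanging the ends if necessary, we play the instrument game with settings supplied by the parents of $C$.

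Property (F1) is immediate. At an auxiliary setting, $C$ outputs $\bot$ exactly when $B$ would not answer "in" to $\bot$. Agreement makes this event the complement of a set $\Gamma'$ of states. For each pair $(c,b)$ in (F2), some auxiliary setting makes $C$ output $c$ exactly when $B$ would answer $b$. Agreement then gives (F2).

**Remote settings.** Suppose $\mathbf J\ne\emptyset$, and take a breadth-first tree of $\mathbf S_C$ from $C$. Assign each variable of $\mathbf J$ to a branch that sees it. A branch root that lies in $\mathbf J$ goes to its own branch. Discard the branches that receive nothing. Branch $i$ is a probe with root $R_i$, variables $\mathbf J_i$ and a confounder $Y_i$ shared with $C$. Write $Y=(Y_i)$.

Give the states of $Y_i$ levels. The positive levels enumerate $[m]^{\mathbf J_i}$ and, for $i=1$ in the test game, the tests. A tuple of positive levels, together with the parents of $C$, specifies a setting. If all levels are 0, then $C$ plays an auxiliary setting named by $Y_1$. For other tuples, $C$ outputs $\bot$ on labels.

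Each $Y_i$ also has an independent uniform component $\omega_i\in[m]$. If $R_i$ is a parent of $C$, the level counts as 0 unless $\omega_i$ is the queried value of $R_i$.

By Lemma 1, branch $i$ asks the upper sets, the digit sets and the auxiliary states. If $R_i\in\mathrm{pa}(C)$, it asks them within the states where $\omega_i$ is the queried value. Any other constrained root lies in $\mathrm{pa}(B)\setminus\mathrm{Pa}(C)$, which happens only in the test game. Such a root asks these sets at its marks, and slices at its ordinary values.

Let the levels have $K$ binary digits. For each game value $c\ne\bot$ of $C$, each $i$ and each $k\le K$, give $U$ a state $(c,i,k)$ of probability $\alpha4^{-k}$. If $B\to C$, use one copy for each ordinary value of $B$, with only the queried copy counting. In this state, $C$ outputs $c$ if the $k$-th digit of the level of $Y_i$ is 1. Give the labels total probability at most $\alpha4^{-K}/3$.

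The node $B$ detects the new states in one of two ways.

- If $C\to B$, it answers $(i,k)$ to the value $c$ in state $(c,i,k)$. In the test game, the only auxiliary setting is then test 0.
- Otherwise we are in the test game. At its only auxiliary setting, $C$ names the cell containing $U$. The cells are the states $(c,i,k)$, the set $\Gamma$, and the rest. Further marks of $T$ make $B$ accept the sets $\{(c,i,k)\}_c$ and $\Gamma\cup\{(c,i,k)\}_{i,k}$. By Lemma 3, these cells persist in a replica. The second family, which is used without probes, shows that $C$ outputs $c$ only on $\Gamma$ and the cells $(c,i,k)$.

Fix a query of $C$ with game value $c$. In both cases a replica satisfies
$$P(C\text{ accepts}\mid Y)=\sum_{i,k}\alpha4^{-k}f_{i,k}(Y)+\text{remainder terms},\qquad0\le f_{i,k}\le1.$$
Each term is the conditional probability that $C$ accepts and that $B$ accepts one particular query. The remainder terms come from the game outputs of $B$. They have upper bounds that sum to at most $P(\Gamma)$.

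By agreement with a digit question, $E[f_{i,k}\mid Y_i]$ is sharp. So $f_{i,k}$ is a sharp function of $Y_i$ alone. Given $Y_i$, the digits of the other branches contribute a constant, and Lemma 4 applies. Thus each $Y_i$ has levels with the reference law, and all questions for upper sets are their indicators.

Nodes below the roots do not touch $C$, so we may condition on several branches at once and take differences. Let $r_{c,j}(u)$ be the probability that $C$ accepts, given $u$ and the tuple of levels for $j$. Then
$$Er_{c,j}\quad\text{and}\quad E\big[r_{c,j}\,P(B\text{ accepts}\mid U)\big]\quad\text{are preserved}.\tag{4}$$
This holds for all queries of $B$ in the instrument game, and for the marked test queries in the test game.

*Completing the instrument game.* So far the levels in the replica may depend on $c$. Put $\varphi_c=P(C\text{ outputs }c\mid Y_i)$. Let $\theta$ be a question for an upper set, asked with $C$ queried at $\bot$. Since $\sum_{c\ne\bot}\varphi_c=1-\varphi_\bot$, the sum $\sum_{c\ne\bot}E[\theta\varphi_c]$ is preserved.

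At the given mean, each summand is uniquely maximized by the upper set for $c$, and its maximum is its reference value. So all these sets equal $\{\theta=1\}$. This gives (F1), and extends Eq. (4) to $c=\bot$.

Agreement at the all-zero tuple gives a set $\Gamma'$ such that, at every $Y$ with these levels, $C$ outputs $\bot$ exactly off $\Gamma'$. Now condition on the branches asking the auxiliary setting for $(c,b)$. By agreement, $f_{c,b}$ is sharp and equals $P(C\text{ outputs }c\mid U,Y)$ at every selected $Y$. The functions $f_{i,k}$ vanish at such $Y$, because they involve other answers of $B$. So its levels are all 0, and $f_{c,b}$ is supported in $\Gamma'$. This gives (F2).

*Completing the test game.* Let $g_k$ be the acceptance probability of $B$ at test $k$. Then $g_0$ is the indicator of a set $\Gamma'$, and $g_k\le g_0$. This follows from agreement at the all-zero tuple if $C\to B$, and from Lemma 3 otherwise.

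On $\Gamma'$, agreement shows that $g_k$ is sharp and equals the function $r$ for test $k$. Lemma 2 then shows that the functions $r$ for ordinary settings are sharp on $\Gamma'$. For the remaining tuples, $r$ is constantly 0 or constantly 1 there. Off $\Gamma'$, every $r$ is sharp because the $f_{i,k}$ are. Hence acceptance by $C$ is determined by $U$ and the levels.

A slice is supported in its level set, and its acceptance is independent of $U$ and of the other $Y_i$. Conditioning on a slice therefore has the same effect on $C$ as conditioning on its level. So Eq. (4) also holds at ordinary queries of $B$.

As with the tests, the ordinary acceptance probabilities of $B$ are supported in $\Gamma'$. Comparing them with the test settings of $C$ and applying Lemma 2 shows that they are sharp. Their products with the $r_{c,j}$ are sharp and have means $p(\mu)$. ∎

**Proof of Theorem 3.** The upper bound was shown at the start of this appendix, and Thm. 1 covers cycles. Let $U$ be an unshielded bridge. Unless Prop. 2 applies, some end $V$ has $\mathbf J_V\subseteq\{V\}$. If the parents of such an end are all parents of the other end, Prop. 3 applies.

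Otherwise let $B$ be such an end, so that $\mathrm{pa}(B)\not\subseteq\mathrm{pa}(C)$. If both $\mathbf N=\mathrm{Pa}(\{B,C\})$ and $\mathrm{pa}(C)\subseteq\mathrm{pa}(B)$ held, then $\mathbf J_C\subseteq\{C\}$, and Prop. 3 would have applied at $C$. Hence Prop. 4 applies. In each case we may take $m\ge d/(\log d)^{O(1)}$. ∎

## B Related Work on the Cardinality of Confounders

Finite representations of confounding go back to the response types of Balke and Pearl [1]. Evans [4] constructed them for a larger class of graphs. Rosset, Gisin and Wolfe [11] used Carathéodory's theorem to bound cardinalities in networks, and Fraser [7] treated general causal structures. Zhang, Tian and Bareinboim [14] represented all counterfactual distributions. Zhang and Bareinboim [13] obtained the smaller bound for a collection of c-factors, which is the upper bound in Thm. 3.

Lower bounds have mostly concerned particular structures. Donohue and Wolfe [2] study the shared randomness needed in Bell scenarios. The inequalities of [5, 15] bound cardinalities from observed dependence. To our knowledge, no published result gives matching exponents for general diagrams with directed edges inside a c-component.

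Several of our tools adapt known ideas. The averaging in Thm. 2 extends the reductions of Evans [3] and Ilse et al. [9]. The two inequalities behind Eq. (2) are those used to prove Finner's inequality [6] for a triangle, and our construction makes them tight in order of magnitude at every ordinary query. Using outputs of other nodes as settings follows Fritz [8]. Lemma 5 is a form of the rearrangement argument by which a staircase set is determined by its marginals [10].
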